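\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\usepackage[ruled,vlined,linesnumbered]{algorithm2e}
\DontPrintSemicolon
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{fact}[theorem]{Fact}
\theoremstyle{definition}
\newtheorem{problem}{Problem}
\newtheorem*{remark}{Remark}
\newcommand{\eps}{\varepsilon}
\newcommand{\E}{\mathbb{E}}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\nnz}{\operatorname{nnz}}
\newcommand{\chol}{\operatorname{chol}}
\newcommand{\CS}{\textnormal{\textsc{CascadeSketch}}}
\newcommand{\Aero}{\textnormal{\textsc{AeroSketch}}}
\newcommand{\Dump}{\textnormal{\textsc{Dump}}}
\newcommand{\Shrink}{\textnormal{\textsc{Shrink}}}
\newcommand{\Sample}{\textnormal{\textsc{Sample}}}

\title{CascadeSketch: Optimal Update Time for\\ Matrix Sketching over Long Sliding Windows}
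\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A sliding window matrix sketch summarizes the last $N$ rows of a stream of $d$-dimensional vectors, with squared norms in $[1,R]$, up to relative covariance error $\eps$. The \Aero{} algorithm of Yin et al.\ does this in $O(\frac d\eps\log R)$ space and $O(\frac d\eps\log d\log R)$ amortized update time. The cost $d/\eps$ of Frequent Directions has served as the target for such algorithms.

We show that the update time can be much smaller, and we determine it for long windows. Our randomized algorithm, \CS, uses the same space. For $N\ge R/\eps^2$, its expected amortized update time is $O(1+dR/(\eps^2N))$, which is at most $O(d)$. We prove an unconditional matching lower bound that holds even with unlimited memory. For shorter windows, the update time is $O(d\min\{R/(\eps^2N),1/\eps\}^{\beta})$ for any fixed $\beta>\omega-2$, where $\omega$ is the matrix multiplication exponent. The previous bound is therefore improved for every window length. The method extends to persistent sketches and to approximate matrix multiplication.
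\end{abstract}

\section{Introduction}

Applications such as real-time PCA and fault monitoring need the covariance of the recent part of a vector stream. When that part is too large to store, it is replaced by a \emph{matrix sketch}: a matrix with few rows and nearly the same covariance. Frequent Directions (FD)~\cite{Lib,GLPW} sketches a whole stream with $O(1/\eps)$ rows and $O(d/\eps)$ amortized time per row.

Work on sliding windows has gradually approached these two costs. Wei et al.~\cite{Wei} adapted FD to windows. DS-FD~\cite{DSFD} reduced the space to $O(\frac d\eps\log R)$. \Aero~\cite{Aero} kept that space and replaced repeated exact factorizations by randomized iterations. Its authors describe the resulting update time as optimal up to logarithmic factors, and ask whether those factors can be removed. Table~\ref{tab} lists the bounds.

\begin{table}[h]
\centering\small
\caption{Amortized update time at constant failure probability. All the algorithms use $O(\frac d\eps\log 2R)$ words. The new bounds are in expectation, and $\beta\in(\omega-2,1)$ is any constant, for example $0.372$.}\label{tab}
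\medskip
\renewcommand{\arraystretch}{1.35}
\begin{tabular}{@{}lll@{}}
\toprule
Method & Window length & Update time\\ \midrule
Fast-DS-FD~\cite{DSFD} (deterministic) & any & $O((\frac d\eps+\frac1{\eps^3})\log 2R)$\\
\Aero~\cite[Theorem 3.1]{Aero} & any & $O(\frac d\eps\log d\log 2R)$\\ \midrule
Theorem~\ref{thm:main} & $N\le R/\eps$ & $O(d/\eps^\beta)$\\
 & $R/\eps\le N\le R/\eps^2$ & $O(d(\frac{R}{\eps^2N})^\beta)$\\
 & $N\ge R/\eps^2$ & $O(1+\frac{dR}{\eps^2N})$, \textbf{optimal}\\ \midrule
Theorem~\ref{thm:lower} (lower bound) & $N\ge400$ & $\Omega(d\min\{1,\frac{R}{\eps^2N}\})$\\ \bottomrule
\end{tabular}
\end{table}

The earlier bounds do not improve as $N$ grows, although a single row matters less in a longer window. Sampling exploits part of this slack, since it is enough to keep a fraction $\Theta(R/(\eps^2N))$ of the rows. But the sample is too large to store. Passing it to a window sketch multiplies the cost of reading it by that sketch's overhead, which is $1/\eps$ even at the speed of FD. This leads to our question: \emph{can a window be compressed to $O(1/\eps)$ rows in the time it takes just to read a large enough sample?}

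For $N\ge R/\eps^2$ it can. We alternate sampling with linear algebra on blocks of increasing size, so that few rows reach the expensive large blocks. Our contributions are as follows.

\begin{itemize}
\item \textbf{A faster sketch.} Theorem~\ref{thm:main} improves the update time of \Aero{} by a factor of at least $\Omega(\eps^{-(1-\beta)}\log d\log 2R)$, and by at least $\Omega(\eps^{-1}\log d\log 2R)$ for long windows. The dependence on the failure probability $\delta$ drops from $\log^2(1/\delta)$ to at most $\log(1/\delta)$. A query only copies stored rows.
\item \textbf{A matching lower bound.} Theorem~\ref{thm:lower} shows that for long windows the dependence on each of $d$, $R$, $\eps$ and $N$ is optimal. The upper bound in this range needs nothing faster than Strassen's algorithm.
\item \textbf{Other problems.} We obtain a persistent sketch with input-sparsity total time, up to an additive term, and the bounds of Table~\ref{tab} for approximate matrix multiplication.
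\end{itemize}

\section{Preliminaries and Related Work}

\subsection{Problem Definition: Matrix Sketching}

Stream vectors are rows. For a matrix or list of rows $X$, write $\Gamma(X)=X^\top X$, and call $\mu(X)=\|X\|_F^2$ its \emph{mass}. The symbol $\|\cdot\|$ denotes the Euclidean or spectral norm. Rows carry timestamps, and $X_I$ is the sublist with timestamps in the interval $I$. A list is \emph{ordered} if its timestamps are nondecreasing. The input row $a_t\in\mathbb R^{1\times d}$ has timestamp $t$, and $A$ is the stream up to the current time $T$.

\begin{problem}[Matrix Sketching over Sliding Window~\cite{Wei,DSFD,Aero}]\label{prob}
The parameters are $N$, $R\ge1$ and $\eps,\delta\in(0,1)$, and every row satisfies $\|a_t\|^2\in[1,R]$. For each fixed stream and time $T\ge N$, with $A_W=A_{(T-N,T]}$, a query must return $B$ such that
\[
\Pr\big[\|\Gamma(A_W)-\Gamma(B)\|\le\eps\|A_W\|_F^2\big]\ge1-\delta .
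\]
\end{problem}

As in the cited work, arithmetic is exact and a word holds a real number or a timestamp. Arithmetic, comparisons, square roots, $\lceil\log_2x\rceil$ and uniform random draws take unit time. A row is accessible only during its own update, and the algorithm may leave it unread. Bounds involving $\nnz$ assume that rows are given as lists of nonzero entries.

\begin{remark}
The near-optimality claim of~\cite{Aero} refers to a lower bound of Huang~\cite{Huang}. That bound is a reduction from matrix multiplication, for sketches whose error is measured against the rank-$k$ tail of the input. It does not give an $\Omega(d/\eps)$ bound for Problem~\ref{prob}. Braverman et al.~\cite{BDM} study relative-error guarantees over windows, at a larger cost in space.
\end{remark}

\subsection{Fast Linear Algebra}

Fix constants $\omega-2<\beta_0<\beta<1$. Hidden constants depend only on these. Strassen's algorithm~\cite{Str} allows $\beta=0.81$, and the bound $\omega<2.3714$~\cite{ADV} allows $\beta=0.372$. For a positive definite matrix $P$, let $\chol(P)$ be its Cholesky factor, so that $P=\chol(P)\chol(P)^\top$.

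\begin{fact}[\cite{Str,BH,KG}]\label{fact:mm}
Products of $k\times k$ matrices, and Cholesky factors and their inverses, take $O(k^{2+\beta_0})$ time. The characteristic polynomial takes $O(k^{2+\beta_0}\log 2k)$ time, by $O(\log 2k)$ successive rounds of multiplication and elimination. All of these use $O(k^2)$ words. By splitting into blocks, a product with dimensions $O(k),O(k),O(d)$, in any order and with $k=O(d)$, takes $O(dk^{1+\beta_0})$ time and $O(dk)$ words.
\end{fact}

\subsection{Row Sampling}

To \emph{sample $X$ at weight $u$} is to keep each nonzero row $x$ independently, with some probability $p_x\ge\min\{1,\|x\|^2/u\}$, and to scale each kept row by $p_x^{-1/2}$. Timestamps are unchanged. We write $\Sample_u(X)$ for the case $p_x=\min\{1,\|x\|^2/u\}$. The following consequence of the matrix Bernstein inequality is proved in Appendix~\ref{app:sample}.

\begin{lemma}\label{lem:sample}
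Let $\mu(X)\le G$ and $\|\Gamma(X)\|\le G/k$, where $k\ge1$. Let $Y$ be a sample of $X$ at weight $u$, and let $z\ge1$. With probability at least $1-24ke^{-z}$,
\[
\|\Gamma(Y)-\Gamma(X)\|\le2\sqrt{uGz/k}+2uz,\qquad
|\mu(Y)-\mu(X)|\le2\sqrt{uGz}+2uz .
\]
\end{lemma}

Throughout, $\ell\ge4$ is an integer accuracy parameter, $\lambda\ge1$ is a confidence parameter, $m=\min\{\ell,d\}$ and $c=20000$. Taking $k=1$ and $z=5\lambda$ gives a special case.

\begin{corollary}\label{cor:sample}
If $\mu(X)\le G$ and $u\le G/(c\lambda\ell^2)$, then with probability at least $1-e^{-\lambda}$ both deviations in Lemma~\ref{lem:sample} are at most $G/(4\ell)$.
\end{corollary}

\subsection{Frequent Directions and Compactors}

We build on several known ideas. FD pays for each compression with the trace that the compression removes~\cite{Lib,GLPW}. DS-FD~\cite{DSFD}, following Lee and Ting~\cite{LT}, moves large directions of a residual into timestamped \emph{snapshots}, and runs one sketch for each scale of mass. Removing large directions before sampling, in order to reduce variance, appears in the covariance sketches of Huang~\cite{Huang} and Huang et al.~\cite{HLZZ}.

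Our overall layout is a sampler, then compactors of growing capacity, then a deterministic sketch. This is the layout of the quantile sketch of Karnin, Lang and Liberty~\cite{KLL}, where it saves space. Karnin and Liberty~\cite{KL} apply such compactors to covariance by selecting input rows, with coresets of about $\sqrt d/\eps$ rows. Our compactors form linear combinations of rows, and their purpose is to save time.

Our test for making a snapshot uses a spectral barrier, as in~\cite{BSS}, and a determinant potential, as in~\cite{CMP}. It is batched by the delayed rank-one updates of~\cite{BH,MS}. Our compression step is a regularized Nystr\"om approximation whose size is governed by the effective dimension, as in~\cite{AM}.

\section{Our Framework: CascadeSketch}

We first describe a \emph{cascade}, which summarizes a piece of the stream whose mass is bounded in advance. We then combine cascades into a sliding window sketch.

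\subsection{CascadeSketch Framework Description}

\subsubsection{High-level idea}

Suppose that the total mass is about $G$ and the allowed error is $G/\ell$. Sampling at weight $u$ leaves about $G/u$ rows and has matrix variance up to $uG$. Plain sampling must therefore stop at $u\approx G/\ell^2$, with $\ell^2$ rows left.

To continue, cut the rows into blocks of $k$. In each block, extract a few rows exactly, so that the covariance of the remainder has norm below $u$, and sample only the remainder. Each block contributes variance at most $u^2$, so the total is about $uG/k$. We can thus keep increasing $u$, provided that $k$ grows like $u\ell^2/G$. At block size $k$ only about $\ell^2/k$ rows remain, and processing them costs about $d\ell^2k^{\beta-1}$. These costs form a decreasing geometric series, with sum $O(d\ell^2)$. This is the cost of reading the first sample.

Windows add a difficulty. A block can hold far more mass than the allowed error, and a window can begin in the middle of it. The extracted rows must therefore approximate \emph{every prefix} of the block, which an SVD of the block does not achieve. Algorithm~\ref{alg:dump} achieves it with a simple test. Appendix~\ref{app:dump} shows how to run the whole loop at the cost of one matrix product.

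\begin{algorithm}[ht]
\caption{$\Dump(C,X,u)$}\label{alg:dump}
\KwIn{a residual $C$ with $\|C\|^2<u$, possibly empty; a list $X$; a barrier $u$}
$H\gets\emptyset$\;
\ForEach{$x\in X$, in order}{
 \eIf{$\|x\|^2>u/4$}{append $x$ to $H$\tcp*{$x$ is heavy}}{
  \If{$x(uI-C^\top C)^{-1}x^\top>2\|x\|^2/u$}{
   $y\gets Cx^\top/\|Cx^\top\|$;\quad $h\gets y^\top C$;\quad $C\gets C-yh$\;
   append the snapshot $h$ to $H$, with the timestamp of $x$\;}
  append $x$ to $C$\tcp*{$x$ is light}}}
\Return $(H,C)$\;
\end{algorithm}

\subsubsection{Data Structures}

A cascade with \emph{budget} $G$ uses the weights and capacities
\begin{equation}\label{eq:par}
u_j=\frac{4^jG}{c\lambda\ell^2}\quad(j\ge0),\qquad k_j=4^jj^5\quad(j\ge1).
\end{equation}
Let $J$ be the largest $j$ with $k_j\le m$, or $0$ if there is none. Each level $j=1,\dots,J$ has a buffer $P_j$ of capacity $k_j$. The top level $J+1$ has a buffer $P_{J+1}$ of capacity $m$, a residual $C$ and an output list $\mathcal S$. All are initially empty and are allocated on first use.

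\subsubsection{Update Algorithm}

A row $x$ of mass at least $u_0$ enters through $\textsc{Insert}(1,x)$ in Algorithm~\ref{alg:insert}. The lower levels sample their residuals. The top level keeps its residual and compresses it with Algorithm~\ref{alg:shrink}, which has an FD-type guarantee but needs no SVD.

\begin{algorithm}[ht]
\caption{Cascade: $\textsc{Insert}(j,x)$}\label{alg:insert}
\uIf{$j\le J$}{
 append $x$ to $P_j$\;
 \If{$|P_j|=k_j$}{
  $(H,D)\gets\Dump(\emptyset,P_j,u_j)$\;
  give every row of $D$ the last timestamp in $P_j$;\quad $P_j\gets\emptyset$\;
  insert the rows of $H$, and then those of $\Sample_{u_j}(D)$, at level $j+1$\;}}
\ElseIf{accepting $x$ keeps the total mass accepted at level $J+1$ at most $G$}{
 append $x$ to $P_j$\;
 \If{$|P_j|=m$}{
  $(H,C)\gets\Dump(C,P_j,G/\ell)$;\quad append $H$ to $\mathcal S$\;
  $C\gets\Shrink(C,\mu(P_j)/\ell)$;\quad $P_j\gets\emptyset$\;}}
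\end{algorithm}

\begin{algorithm}[ht]
\caption{$\Shrink(C,v_0)$}\label{alg:shrink}
compute the coefficients $e_r$ of $\det(I+tCC^\top)=\sum_re_rt^r$\;
$v_1\gets e_{\ell+2}/e_{\ell+1}$, or $0$ if $e_{\ell+2}=0$;\quad $v\gets\max\{v_0,v_1\}$\;
$Y\gets\chol(vI+CC^\top)^{-1}C$\;
$(Z,\cdot)\gets\Dump(\emptyset,Y,1/2)$\;
\Return $\chol\big(vI+(ZC^\top)(ZC^\top)^\top\big)^{-1}(ZC^\top)C$\;
\end{algorithm}

\subsubsection{Query Algorithm}

Given an interval $I$, a cascade returns the rows of $P_1,\dots,P_{J+1}$ and $\mathcal S$ whose timestamps lie in $I$. The residual $C$ is not used.

\subsubsection{General Unnormalized Model}

Algorithm~\ref{alg:ml} accepts rows of any mass, including zero. It takes parameters $0<F_-\le F_+$ and uses the scales
\[
G_i=2^iF_-,\qquad 0\le i\le L=\lceil\log_2(32F_+/F_-)\rceil .
\]
Scale $i$ keeps an open cascade and the most recently closed one, both with budget $G_i$. The \emph{class} of a row $a$ is the least $i\in\{0,\dots,L\}$ with $\|a\|^2\le G_i/\ell$, or $L+1$ if there is none. For each $i\ge1$, a queue $Q_i$ holds the last $\ell$ rows of class $i$. Scales below the class of a row find it in this queue. The remaining scales sample it, at geometrically decreasing cost. This is why $\log R$ does not appear in the update time.

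A mass counter (Lemma~\ref{lem:counter}) selects the scale for a query. For a suffix of mass $F\le F_+$, it returns $\widehat F\in[F+F_-,\,2(F+F_-)]$.

\begin{algorithm}[ht]
\caption{Multi-scale \CS}\label{alg:ml}
\SetKwProg{Fn}{Function}{:}{}
\Fn{\textnormal{\textsc{Update}($a$)}}{
 pass $\|a\|^2$ to the mass counter; return if $a=0$\;
 $i_0\gets$ the class of $a$; if $i_0\ge1$, push $a$ into $Q_{i_0}$\;
 draw $\xi$ uniformly from $(0,1]$\;
 \For{$i=i_0$ \KwTo $L$}{
  $p_i\gets\min\{1,c\lambda\ell^2\|a\|^2/G_i\}$; return if $\xi>p_i$\;
  insert $a/\sqrt{p_i}$ into the open cascade of scale $i$\;
  \If{that cascade has received mass at least $G_i/4$}{
   close it, discard the previously closed one, and open an empty one\;}}}
\Fn{\textnormal{\textsc{Query}($s$)}}{
 obtain $\widehat F$ for $(s,T]$, and find the least $i$ with $G_i\ge8\widehat F$; return $\emptyset$ if either step fails\;
 \Return the answers of the two cascades of scale $i$ for $(s,T]$, together with the rows of $Q_{i+1},\dots,Q_{L+1}$ that have timestamps above $s$\;}
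\end{algorithm}

To solve Problem~\ref{prob}, set
\begin{equation}\label{eq:final}
\ell=\lceil1665/\eps\rceil,\quad\lambda=\ln(4/\delta),\quad F_-=N,\quad F_+=2NR,\quad p=\min\{1,c\lambda\ell^2R/N\}.
\end{equation}
At time $t$, \CS{} reads $a_t$ with probability $p$ and calls $\textsc{Update}(a_t/\sqrt p)$. Otherwise it calls $\textsc{Update}(0)$, which takes constant amortized time. It answers with $\textsc{Query}(T-N)$.

\subsection{Analysis}

\begin{theorem}\label{thm:main}
Fix $\beta\in(\omega-2,1)$, and let
\[
\kappa=\min\Big\{\frac{R}{\eps^2N},\frac1\eps\Big\}\cdot\ln\frac4\delta .
\]
\CS{} solves Problem~\ref{prob} in $O(\frac d\eps\log2R)$ words in the worst case, with expected amortized update time
\[
O\big(1+d\min\{\kappa,\kappa^\beta\}\big).
\]
The expected total time of the first $T$ updates is also $O\big(T+\nnz(A)+\frac{d\ln(4/\delta)}{\eps^2}\cdot\frac{\|A\|_F^2}{N}\big)$. A query returns $O(1/\eps)$ rows in $O(d/\eps+\log2R)$ time.
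\end{theorem}

\begin{theorem}\label{thm:lower}
Let $d\ge2$, $N\ge400$, $R\ge1$, $\eps\le1/80$ and $\delta\le1/3$. For every algorithm that solves Problem~\ref{prob} and every $T\ge N$, there is a stream on which the first $T$ updates read
\[
\Omega\Big(Td\min\Big\{1,\frac{R}{\eps^2N}\Big\}\Big)
\]
input entries in expectation. This holds with no limit on memory or query time.
\end{theorem}

Every update takes at least one step, so the two theorems give the following.

\begin{corollary}
Under the hypotheses of Theorem~\ref{thm:lower}, with $\delta$ constant and $N\ge R/\eps^2$, the optimal expected amortized update time for Problem~\ref{prob} is $\Theta(1+dR/(\eps^2N))$. It is attained in $O(\frac d\eps\log2R)$ words.
\end{corollary}

\subsubsection{An outline of the proofs}

Theorem~\ref{thm:main} rests on two propositions. The first makes the variance and cost calculations of the high-level idea precise. The second handles expiry and changes of scale. Write $\psi(r)=\min\{r,r^\beta\}$.

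\begin{proposition}\label{prop:cascade}
Insert a fixed ordered list $X$, whose rows have mass at least $u_0$, into a cascade with budget $G$.
\begin{enumerate}
\item[(a)] If $\mu(X)\le G/2$, then for each fixed interval $I$ the answer $B$ satisfies $\|\Gamma(X_I)-\Gamma(B)\|\le6G/\ell$ with probability at least $1-e^{-\lambda}$.
\item[(b)] The expected total time is $O\big(d\sum_{x\in X}\min\{\|x\|^2/u_0,\ell\}^\beta\big)$.
\item[(c)] The cascade always uses $O(d\ell)$ words, and an answer has at most $7\ell$ rows.
\end{enumerate}
\end{proposition}

\begin{proposition}\label{prop:ml}
On any fixed stream, Algorithm~\ref{alg:ml} uses $O(d\ell L)$ words and expected total update time
\[
O\Big(\sum_{t\le T}\Big[1+\nnz(a_t)+d\,\psi\big(\lambda\min\{\ell^2\|a_t\|^2/F_-,\ \ell\}\big)\Big]\Big).
\]
A query returns at most $15\ell$ rows in $O(d\ell+L)$ time. For each fixed suffix $(s,T]$ of mass $F\le F_+$, its covariance error is at most $832\max\{F,F_-\}/\ell$ with probability at least $1-3e^{-\lambda}$.
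\end{proposition}

Appendix~\ref{app:main} proves both propositions and deduces Theorem~\ref{thm:main}.

For the lower bound, consider a stream of rows of mass $R$. At any moment it could switch to rows of mass $1$. The last $N/R$ large rows would then carry about half the mass of a later window. The algorithm must therefore estimate the covariance of every run of $N/R$ rows, in case such a switch follows. We show that this costs $\Omega(\min\{N/R,1/\eps^2\})$ reads per column, on average. The proof is in Appendix~\ref{app:lower}.

\section{Applying CascadeSketch to Other Problems}

The proofs for this section are in Appendix~\ref{app:other}.

\subsection{Persistent Matrix Sketch}

An at-the-time persistent sketch~\cite{Shi} answers queries about any past prefix of the stream. Theorem 4.1 of~\cite{Aero} spends $O(\frac d\eps\log d)$ amortized time per row. With the same space bound, our work beyond reading the input grows only logarithmically in the mass of the stream.

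\begin{theorem}\label{thm:attp}
Suppose that all rows have mass at least $1$. There is a sketch of $O(\frac d\eps\log(2\|A\|_F^2))$ words that, for each fixed $t\le T$, has covariance error at most $\eps\|A_{(0,t]}\|_F^2$ on the prefix $A_{(0,t]}$ with probability at least $1-\delta$. Its expected total update time is
\[
O\Big(\nnz(A)+\min\Big\{\frac{Td}{\eps^\beta},\ \frac d{\eps^2}\log(2\|A\|_F^2)\log\frac{2\log_2(2/\eps)}{\delta}\Big\}\Big).
\]
\end{theorem}

\subsection{Approximate Matrix Multiplication over Sliding Window}

Here pairs of rows $x_t\in\mathbb R^{1\times d_x}$ and $y_t\in\mathbb R^{1\times d_y}$ arrive, each row of mass in $[1,R]$. The goal is to approximate $X_W^\top Y_W$ within spectral error $\eps\|X_W\|_F\|Y_W\|_F$~\cite{Xian,Yao}. Concatenating the rows, as in~\cite{YLZ}, gives an improvement of Theorem 4.2 of~\cite{Aero}.

\begin{theorem}\label{thm:amm}
This problem can be solved with the success probability, space, amortized update time and query time of Theorem~\ref{thm:main}, where $d=d_x+d_y$. The answer is a pair $B_x,B_y$ with $O(1/\eps)$ rows, representing $B_x^\top B_y$.
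\end{theorem}

\section{Conclusion and Future Work}

For $N\ge R/\eps^2$, maintaining a sliding window matrix sketch costs only a constant factor more than reading the entries that any algorithm must read. For shorter windows, our bounds differ by the factor $\min\{R/(\eps^2N),1/\eps\}^\beta$. We do not know whether this dependence on matrix multiplication is necessary.

The algorithm is randomized, assumes a stream fixed in advance, and is analyzed in exact arithmetic. It does not address the deterministic part of the question in~\cite{Aero}. We have not optimized the constants or run experiments. A numerically stable implementation and a distributed version are left for future work.

\appendix

\section{Proof of Lemma~\ref{lem:sample}}\label{app:sample}

\begin{theorem}[{\cite[Theorem 7.3.1]{Tro}}, symmetric case]
Let $S_i$ be independent symmetric random matrices with $\E S_i=0$ and $\|S_i\|\le u$. Let $V\succeq\sum_i\E S_i^2$ and $\nu=\|V\|>0$. For $t\ge\sqrt\nu+u/3$,
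\[
\Pr\Big[\Big\|\sum_iS_i\Big\|\ge t\Big]\le\frac{8\tr V}{\nu}\exp\Big(-\frac{t^2/2}{\nu+ut/3}\Big).
\]
\end{theorem}

\begin{proof}[Proof of Lemma~\ref{lem:sample}]
Let $b_x$ indicate that $x$ is kept, and put $S_x=(b_x/p_x-1)x^\top x$. If $p_x=1$, then $S_x=0$. Otherwise $\|x\|^2/p_x\le u$, so $\|S_x\|\le u$ and $\E S_x^2\preceq ux^\top x$.

Form $V$ from $u\Gamma(X)$ by raising one largest eigenvalue to $\nu=uG/k$. Then $\tr V/\nu\le k+1$. For $t=2\sqrt{\nu z}+2uz$ we have $t^2/4\ge\nu z$ and $t^2/4\ge utz/3$. The first bound thus fails with probability at most $8(k+1)e^{-z}$. The same argument for the scalars $\tr S_x$, with $V=uG$, shows that the second fails with probability at most $8e^{-z}$. Finally, $8k+16\le24k$.
\end{proof}

\section{Proof of Theorem~\ref{thm:main}}\label{app:main}

\subsection{The Dump Operation}\label{app:dump}

For $\|C\|^2<u$, define $\Phi(C)=-\log_2\det(I-C^\top C/u)$. This potential is nonnegative, is zero for empty $C$, and is monotone in $C^\top C$.

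\begin{lemma}\label{lem:dump}
Consider $\Dump(C_0,X,u)$, and let $\Lambda$ be the total mass of the light rows of $X$.
\begin{enumerate}
\item[(a)] After each prefix $X'$ of $X$, we have $\Gamma(C_0)+\Gamma(X')=\Gamma(H)+\Gamma(C)$ and $\|C\|^2<u$. Every snapshot has mass in $(0,u)$.
\item[(b)] There are at most $\Phi(C_0)-\Phi(C)+4\Lambda/u$ snapshots. Hence $|H|\le\Phi(C_0)-\Phi(C)+4\mu(X)/u$.
\item[(c)] If $C_0$ and $X$ have $O(k)$ rows and $k=O(d)$, the output can be computed in $O(dk^{1+\beta_0})$ time and $O(dk)$ words.
\end{enumerate}
\end{lemma}

\begin{proof}
Write $M=C^\top C$ and $K=(uI-M)^{-1}$, assuming inductively that $M\prec uI$.

\emph{Invariant.} Heavy rows clearly preserve (a), so let $x$ be light. If $Cx^\top=0$, then $Kx^\top=x^\top/u$ and no snapshot is made. Thus $y$ is well defined whenever it is needed. A snapshot replaces $C$ by $(I-yy^\top)C$, and hence $M$ by $M-h^\top h$. We have $\|h\|^2\le\|C\|^2<u$, and $h\ne0$ because $hx^\top=\|Cx^\top\|$. After the snapshot, $Cx^\top=0$.

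Therefore, whether or not a snapshot was made, $x$ is appended at a moment when
\[
s:=xKx^\top\le2\|x\|^2/u\le1/2 .
\]
Since $s<1$, the matrix $uI-M-x^\top x$ is positive definite. This proves (a).

\emph{Counting.} By the matrix determinant lemma, appending $x$ raises $\Phi$ by $-\log_2(1-s)\le2s\le4\|x\|^2/u$, and a snapshot lowers it by $\log_2(1+hKh^\top)$. We show that this drop is at least $1$.

Neither the test nor $h$ changes when $x$ is multiplied by a positive scalar, so take $\|x\|=1$. Just before the snapshot, put $g=xMx^\top>0$ and $s'=xKx^\top>2/u$. Then $h=xM/\sqrt g$, and the identity $MKM=u^2K-uI-M$ gives
\[
1+hKh^\top=\frac{u(us'-1)}{g}.
\]
Jensen's inequality in an eigenbasis of $M$ gives $s'\ge1/(u-g)$, that is, $g\le(us'-1)/s'$. Hence $1+hKh^\top\ge us'>2$. Summing the changes in $\Phi$ bounds the number of snapshots. Each heavy row has mass above $u/4$, which gives the bound on $|H|$.

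\emph{Time.} Pad $C$ with one zero row for each row of $X$. Appending $x$ then adds $ex$ to $C$, for a coordinate column $e$. Let $\Xi$ be the $O(d)\times d$ matrix obtained by stacking $C$, $M$ and $K$. We never form it explicitly.

Given the current vector $\Xi x^\top$, the step for $x$ takes $O(d)$ time. The test uses $Kx^\top$. With $g=\|Cx^\top\|^2$, a snapshot uses
\[
y=Cx^\top/\sqrt g,\qquad h^\top=Mx^\top/\sqrt g,\qquad Kh^\top=(uKx^\top-x^\top)/\sqrt g .
\]
The changes to $(C,M,K)$ caused by a snapshot and by an append are, respectively,
\[
\Big(-yh,\ -h^\top h,\ -\frac{(Kh^\top)(Kh^\top)^\top}{1+hKh^\top}\Big)
\quad\text{and}\quad
\Big(ex,\ x^\top x,\ \frac{(Kx^\top)(Kx^\top)^\top}{1-xKx^\top}\Big).
\]
In the second triple, $Kx^\top=x^\top/u$ if a snapshot has just been made. So each step changes $\Xi$ by at most six outer products, whose factors are found in $O(d)$ time.

We process $r$ consecutive rows recursively, given their products with the current $\Xi$. Process the first half, and collect its changes as $UV$, where $U$ has $O(r)$ columns. For the second half $X_2$, add $U(VX_2^\top)$ to the given matrix $\Xi X_2^\top$, and then process $X_2$. By Fact~\ref{fact:mm}, the time satisfies $f(r)\le f(\lfloor r/2\rfloor)+f(\lceil r/2\rceil)+O(dr^{1+\beta_0})$. Since $\beta_0>0$, we get $f(r)=O(dr^{1+\beta_0})$. The space is $O(dr)$.

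The recursion starts from $C_0X^\top$, from $C_0^\top(C_0X^\top)$, and from
\[
KX^\top=u^{-1}\big(X^\top+C_0^\top(uI-C_0C_0^\top)^{-1}C_0X^\top\big).
\]
These matrices, and the one product that forms the final $C$ from its changes, also take $O(dk^{1+\beta_0})$ time.
\end{proof}

\subsection{The Shrink Operation}

We use Darroch's theorem~\cite{Dar}: a sum of independent Bernoulli variables has a mode within distance $1$ of its mean.

\begin{lemma}\label{lem:shrink}
Let $C$ have at most $17m$ rows, and let $v_0>0$. Then $C'=\Shrink(C,v_0)$ has at most $16m$ rows, and $\Delta=\Gamma(C)-\Gamma(C')$ satisfies
\[
\Delta\succeq0,\qquad\|\Delta\|\le2v_0+2\tr(\Delta)/\ell .
\]
The computation takes $O(dm^{1+\beta_0}\log2m)$ time and $O(dm)$ words.
\end{lemma}

\begin{proof}
Let $M=C^\top C$ have positive eigenvalues $\tau_i$, and put $\rho(v)=\sum_i\tau_i/(\tau_i+v)$. The number $e_r$ is the $r$-th elementary symmetric polynomial in the $\tau_i$. We claim that the chosen $v$ satisfies
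\begin{equation}\label{eq:rho}
\rho(v)\le2m,\qquad\text{and either }v=v_0\text{ or }\rho(v)\ge\ell .
\end{equation}
If $v_1=0$, then $v=v_0$ and $M$ has rank at most $\min\{\ell+1,d\}$, so the claim holds.

Otherwise, consider independent trials with success probabilities $\tau_i/(\tau_i+v_1)$. The probability of exactly $r$ successes is proportional to $e_rv_1^{-r}$. By Newton's inequalities this sequence is strictly log-concave on its support. Its terms at $\ell+1$ and $\ell+2$ are equal and positive, so these are its only modes. Darroch's theorem gives $\ell\le\rho(v_1)\le\ell+3$. Since $\rho$ is decreasing and at most $d$, \eqref{eq:rho} follows.

Next, $Y^\top Y=I-v(M+vI)^{-1}$ and $\mu(Y)=\rho(v)$. By Lemma~\ref{lem:dump}, $Z$ has at most $8\rho(v)\le16m$ rows, and
\begin{equation}\label{eq:z}
\tfrac12I-v(M+vI)^{-1}\preceq Z^\top Z\preceq Y^\top Y\preceq I .
\end{equation}
The output has as many rows as $Z$, and $\Delta=M-MZ^\top(vI+ZMZ^\top)^{-1}ZM$. This matrix vanishes on the kernel of $M$. Restrict all matrices to the range of $M$, which contains the rows of $Z$. There, the Woodbury identity gives $\Delta=(M^{-1}+Z^\top Z/v)^{-1}\succ0$. From \eqref{eq:z} and $M^{-1}\succeq(M+vI)^{-1}$ we get
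\[
I/(2v)\preceq\Delta^{-1}\preceq M^{-1}+I/v .
\]
Thus $\|\Delta\|\le2v$ and $\tr\Delta\ge v\rho(v)$. Together with \eqref{eq:rho}, this proves the error bound. The costs follow from Fact~\ref{fact:mm} and Lemma~\ref{lem:dump}(c).
\end{proof}

\subsection{Error Analysis}

Let $X^j$ be the list of all rows sent to level $j$, so that $X^1=X$. For $j\le J$, let $H^j$ and $D^j$ collect the outputs $H$ and $D$ of all calls to \Dump{} at that level. Then $X^{j+1}$ consists of $H^j$ and $\Sample_{u_j}(D^j)$. Each $X^j$ is ordered, by induction on $j$. The lists $H^j$, $D^j$ and $P_j$ are determined by $X^j$, and the coins of level $j$ are independent of those of the lower levels.

\begin{proof}[Proof of Proposition~\ref{prop:cascade}(a)]
\emph{Sampling errors.} Call level $j\le J$ \emph{good} if sampling changes $\Gamma(D^j_I)$ by at most $G/(4\ell j^2)$ in norm and changes $\mu(D^j)$ by at most $G/(4j^2)$. Condition on any outcome in which all levels below $j$ are good. \Dump{} preserves mass and $\sum_i1/(4i^2)<1/2$, so $\mu(X^i)\le G$ for all $i\le j$.

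We have $|X^j|\le20G/u_j$. For $j=1$, this holds because every row has mass at least $u_0$. For $j>1$, Lemma~\ref{lem:dump}(b) gives $|H^{j-1}|\le4G/u_{j-1}$. Each sampled row has mass exactly $u_{j-1}$, so there are at most $G/u_{j-1}$ of those.

Level $j$ has therefore processed at most $20G/(u_jk_j)$ blocks. Each leaves a residual whose covariance has norm below $u_j$. Hence
\[
\|\Gamma(D^j)\|\le20G/k_j,\qquad\mu(D^j)\le G .
\]
Apply Lemma~\ref{lem:sample} to $D^j_I$ and to $D^j$, with $20G$ in place of $G$, with $k=k_j$, and with $z=9\lambda j$. By \eqref{eq:par},
\[
u_jz\le\frac{k_jG}{2000\,\ell^2j^4}.
\]
Since $k_j\le\ell$, the covariance deviation is at most $0.201\,G/(\ell j^2)$ and the mass deviation is at most $0.201\,G/j^2$. So level $j$ is good, except with probability at most $48k_je^{-9\lambda j}$. As $k_j\le e^{3.4j}$ and $9\lambda j\ge\lambda+8j$, these probabilities sum to less than $e^{-\lambda}$. From now on, assume that all levels are good.

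\emph{Boundary errors.} For $j\le J$ and any time $s$, consider
\[
\Gamma(X^j_{\le s})-\Gamma((P_j)_{\le s})-\Gamma(H^j_{\le s})-\Gamma(D^j_{\le s}).
\]
A processed block contributes zero if its timestamps are all at most $s$ or all greater than $s$. At most one block has timestamps of both kinds. By Lemma~\ref{lem:dump}(a), it contributes the covariance of an intermediate residual, which is positive semidefinite with norm below $u_j$. The difference of two such matrices has norm at most $u_j$. Subtracting the expressions for the two endpoints of $I$ gives
\begin{equation}\label{eq:level}
\big\|\Gamma(X^j_I)-\Gamma((P_j)_I)-\Gamma(X^{j+1}_I)\big\|\le u_j+\frac{G}{4\ell j^2}.
\end{equation}
Since $u_j\le G/(c\ell j^5)$, the right-hand sides sum to at most $G/\ell$.

\emph{The top level.} We have $\mu(X^{J+1})\le G$, so the top level accepts every row. These rows are nonzero, and the residual has at most $16m+m$ rows, so Lemma~\ref{lem:shrink} applies to each compression. Let $\Delta_1,\Delta_2,\dots$ be the matrices removed. They are positive semidefinite, so the barrier is preserved, and their traces sum to at most $G$. The values $v_0$ sum to at most $G/\ell$. Thus $\sum_b\|\Delta_b\|\le4G/\ell$.

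For any $s$, the matrix $\Gamma(X^{J+1}_{\le s})-\Gamma((P_{J+1})_{\le s})-\Gamma(\mathcal S_{\le s})$ is the covariance of an intermediate residual plus some of the $\Delta_b$. It is positive semidefinite with norm at most $5G/\ell$. The error of the top level on $I$ is therefore at most $5G/\ell$. Adding \eqref{eq:level} over $j$ completes the proof.
\end{proof}

\subsection{Time Complexity}

\begin{proof}[Proof of Proposition~\ref{prop:cascade}(b)]
We first show that, for $0\le j\le J$,
\begin{equation}\label{eq:count}
\E|X^{j+1}|\le5\sum_{x\in X}\min\{1,\|x\|^2/u_j\}.
\end{equation}
This is clear for $j=0$, so let $j\ge1$. Snapshots and sampled rows created below level $j$ have mass at most $u_{j-1}=u_j/4$. Hence the heavy rows at level $j$ are rows of $X$ with mass above $u_j/4$. Such rows are never changed by the lower levels.

Leave these rows out of $X^1,\dots,X^j$. The expected mass of what remains does not increase from one list to the next, since \Dump{} preserves mass, sampling is unbiased, and buffers only withhold rows. So the light mass $\Lambda$ at level $j$ satisfies
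\[
\E\Lambda\le\sum_{x\in X:\ \|x\|^2\le u_j/4}\|x\|^2 .
\]
Given $X^j$, level $j$ outputs some of its heavy rows, at most $4\Lambda/u_j$ snapshots, and at most $\Lambda/u_j$ sampled rows in expectation. This proves \eqref{eq:count}.

By Lemma~\ref{lem:dump}(c), a row at level $j\le J$ costs $O(dk_j^{\beta_0})=O(d4^{j\beta})$ amortized time. A row at the top level costs $O(dm^{\beta_0}\log2m)$, which is $O(d4^{J\beta})$ because $m<k_{J+1}$. Both estimates use $\beta_0<\beta$. By \eqref{eq:count}, an input row with $r=\|x\|^2/u_0\ge1$ is charged
\[
O\Big(d\sum_{j=0}^J4^{j\beta}\min\{1,r4^{-j}\}\Big)=O\big(d\min\{r,4^J\}^\beta\big).
\]
Indeed, the terms increase geometrically while $4^j\le r$ and decrease geometrically afterwards, since $0<\beta<1$. Finally, $4^J\le\ell$.
\end{proof}

\subsection{Space Complexity}

\begin{proof}[Proof of Proposition~\ref{prop:cascade}(c)]
The buffers hold at most $\sum_{j\le J}k_j+m\le3m$ rows. The top level accepts mass at most $G$ in every execution, and \Shrink{} does not increase $\Phi$. Summing Lemma~\ref{lem:dump}(b) over its blocks gives $|\mathcal S|\le4\ell$. The residual has $O(m)$ rows. Working space and rows awaiting insertion take $O(d\sum_{j\le J}k_j+dm)=O(dm)$ words.
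\end{proof}

\subsection{From Cascades to Sliding Windows}

The mass counter is a standard histogram~\cite{DGIM,BO}. We include the version that we need.

\begin{lemma}\label{lem:counter}
A deterministic counter with $O(L)$ words, $O(1)$ amortized update time and $O(L)$ query time returns $\widehat F\in[F+F_-,2(F+F_-)]$ for every suffix of mass $F\le F_+$. For other suffixes, it returns such a value or reports failure.
\end{lemma}

\begin{proof}
Let $g_s=F_-+\mu(A_{(s,T]})$. Keep a list of times with their prefix masses, starting with $0$ and appending each new time. Every $L$ updates, prune the list as follows. Delete the first entry while the second has $g>2F_+$. Then scan from left to right, and delete an entry whenever its current neighbors $s'<s''$ satisfy $g_{s'}\le2g_{s''}$.

Consecutive entries always satisfy $s''=s'+1$ or $g_{s'}\le2g_{s''}$, because an update adds the same amount to both values of $g$. After pruning, $g$ halves every two entries, and it lies in $[F_-,2F_+]$ from the second entry on. So the list always has $O(L)$ entries.

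For a query $s$, return $g_{s'}$ for the last entry $s'\le s$. This entry exists when $F\le F_+$, since the first entry is $0$ or has $g>2F_+\ge g_s$. If $s'<s$, the next entry $s''$ exceeds $s$, and $g_s\le g_{s'}\le2g_{s''}\le2g_s$.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:ml}]
\emph{Error.} Let $I=(s,T]$. The chosen scale $i$ depends only on the stream, and $G=G_i$ satisfies
\[
8F\le G\le64\max\{F,F_-\}.
\]
Rows of class above $i$ have mass above $G/\ell$. At most $\ell/8$ of them lie in $I$, so all of these are still in their queues and are returned exactly.

The other rows reach scale $i$ through $\Sample_{u_0}$, with $u_0=G/(c\lambda\ell^2)$. Different scales share coins, but different rows do not. By Corollary~\ref{cor:sample}, with probability at least $1-e^{-\lambda}$, the sample from $I$ has covariance error at most $G/\ell$ and mass at most $G/8+G/16<G/4$. Condition on any values of the coins $\xi$ for which this holds. The input of every cascade is then fixed.

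A closed cascade has received mass at least $G/4$. The last closed cascade, if there is one, has therefore received a row from before $I$. So all sampled rows of $I$ belong to the two retained cascades. Every inserted row has mass in $[u_0,G/\ell]$, so each cascade receives mass at most $G/4+G/\ell\le G/2$. Apply Proposition~\ref{prop:cascade}(a) to both. The total error is at most $13G/\ell\le832\max\{F,F_-\}/\ell$, and the total failure probability is at most $3e^{-\lambda}$.

\emph{Time.} Fix a row $a$ of class $i_0$, and put $r_i=c\lambda\ell^2\|a\|^2/G_i$. Scale $i\ge i_0$ receives the row with probability $\min\{1,r_i\}$, and its mass is then $\max\{1,r_i\}$ times the weight $u_0$ of that scale. By Proposition~\ref{prop:cascade}(b), applied conditionally on the coins $\xi$, its expected charge there is $O(d\psi(r_i))$. Since $\psi(r/2)\le2^{-\beta}\psi(r)$, the charges sum to $O(d\psi(r_{i_0}))$ when $i_0\le L$. By the definition of the class,
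\[
r_{i_0}\le c\lambda\min\{\ell^2\|a\|^2/F_-,\ \ell\}.
\]
The loop makes at most one unsuccessful iteration. The row is copied into a queue only if $\|a\|^2>F_-/\ell$, and then the stated bound covers the $O(d)$ cost. Discarding stored rows is charged to their creation.

\emph{Space and queries.} There are $O(L)$ cascades and queues, each using $O(d\ell)$ words. A query scans each relevant queue from its newest end, and returns at most $14\ell+\ell/8$ rows in total.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Use the parameters \eqref{eq:final}, and let $F=\mu(A_W)\in[N,NR]$. Reading each row with probability $p$ is sampling at weight $N/(c\lambda\ell^2)$. By Corollary~\ref{cor:sample} with $G=F$, the sampled window has covariance error at most $F/\ell$ and mass at most $2F\le F_+$, except with probability $e^{-\lambda}$. Condition on the sampled stream and apply Proposition~\ref{prop:ml}. The total error is at most $(1+1664)F/\ell\le\eps F$, with failure probability at most $4e^{-\lambda}=\delta$. The space and query bounds follow from $L=O(\log2R)$.

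For the time, note that $\psi$ is increasing and $p\,\psi(r/p)\le\psi(r)$. The expected charge to row $t$ is therefore
\[
O\Big(1+p\nnz(a_t)+d\,\psi\big(\lambda\min\{\ell^2\|a_t\|^2/N,\ \ell\}\big)\Big).
\]
Using $\psi(r)\le r$ and summing over $t$ gives the bound on the total time. Using $\|a_t\|^2\le R$, a reading cost of at most $O(d)$, and $p=O(\min\{1,\kappa\})=O(\psi(\kappa))$ gives the amortized bound.
\end{proof}

\section{Proof of Theorem~\ref{thm:lower}}\label{app:lower}

The proof uses Assouad's method (see~\cite[Chapter 2]{Tsy}). Put
\[
d'=d-1,\qquad n=\max\{400,\lceil N/R\rceil\}\le N,\qquad\gamma=\max\{40\eps,10/\sqrt n\}\le1/2 .
\]
The random stream consists of independent segments of $n$ rows. For each segment, draw $\sigma\in\{\pm1\}^{d'}$ uniformly. Given $\sigma$, draw independent signs $x_{tj}$ with mean $\gamma\sigma_j$, and let
\[
a_t=\sqrt{R/2}\,\big(1,\ x_{t1}/\sqrt{d'},\ \dots,\ x_{td'}/\sqrt{d'}\big).
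\]
Every row has mass $R$. Fix a segment. Let $q_j$ be the number of its distinct entries that the algorithm reads in column $j+1$, and let $q=\E\sum_jq_j$. These quantities do not depend on what follows the segment. To bound $q$, we may therefore follow the segment by $N-n$ copies of $(1,0,\dots,0)$ and then make a query.

\emph{A correct answer reveals most of $\sigma$.} The queried window has mass at most $nR+N\le2nR$. Entry $(1,j+1)$ of its covariance is $nR\bar x_j/(2\sqrt{d'})$, where $\bar x_j=\frac1n\sum_tx_{tj}$. Define $\hat x_j$ from the same entry of $\Gamma(B)$, with the same scaling, and let $\hat\sigma_j\in\{\pm1\}$ be its sign.

The norm of a row is at most the spectral norm of the matrix, so a correct answer has $\|\hat x-\bar x\|\le4\eps\sqrt{d'}$. The fraction of indices with $|\hat x_j-\bar x_j|\ge\gamma/2$ is then at most $64\eps^2/\gamma^2\le0.04$. By Chebyshev's inequality, $\Pr[|\bar x_j-\gamma\sigma_j|\ge\gamma/2]\le4/(n\gamma^2)\le0.04$. Hence
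\begin{equation}\label{eq:up}
\frac1{d'}\sum_j\Pr[\hat\sigma_j\ne\sigma_j]\le\frac13+0.08<\frac5{12}.
\end{equation}

\emph{Few reads cannot reveal it.} The algorithm's \emph{view} consists of its coins, the earlier segments, and the positions and values that it reads in this segment. The view determines $\hat\sigma$. Let $\mathcal P_\sigma$ be its distribution given $\sigma$, and let $\sigma^j$ be $\sigma$ with coordinate $j$ negated.

Under $\mathcal P_\sigma$ and $\mathcal P_{\sigma^j}$, the conditional distribution of the next value differs only when a new entry of column $j+1$ is read. The chain rule for relative entropy gives
\[
\mathrm{KL}(\mathcal P_\sigma\,\|\,\mathcal P_{\sigma^j})=\E[q_j\mid\sigma]\cdot\gamma\ln\frac{1+\gamma}{1-\gamma}\le3\gamma^2\,\E[q_j\mid\sigma].
\]
Pairing $\sigma$ with $\sigma^j$ shows that $\Pr[\hat\sigma_j\ne\sigma_j]\ge\frac12-\frac12\E_\sigma\mathrm{TV}(\mathcal P_\sigma,\mathcal P_{\sigma^j})$. Pinsker's inequality $\mathrm{TV}\le\sqrt{\mathrm{KL}/2}$ and the concavity of the square root now give
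\[
\frac1{d'}\sum_j\Pr[\hat\sigma_j\ne\sigma_j]\ge\frac12-\frac12\sqrt{\frac{3\gamma^2q}{2d'}} .
\]
Comparing with \eqref{eq:up} yields $q\ge d'/(54\gamma^2)$.

\emph{Summing over segments.} The first $T$ rows contain at least $T/(2n)$ complete segments. The expected number of reads is thus at least
\[
\frac{Td'}{108\,\gamma^2n}=\frac{Td'}{108\max\{1600\eps^2n,\ 100\}} .
\]
If $n=400$, the maximum equals $100$. Otherwise $n\le2N/R$. In both cases the bound is $\Omega(Td\min\{1,R/(\eps^2N)\})$. Some fixed stream attains at least this average.\qed

\section{Proofs of Theorems~\ref{thm:attp} and~\ref{thm:amm}}\label{app:other}

\begin{proof}[Proof of Theorem~\ref{thm:attp}]
Let $F_t=\mu(A_{(0,t]})$. Set $\ell=\lceil225/\eps\rceil$, $r=\lceil\log_2\ell\rceil$ and $\lambda=\ln(4(r+1)/\delta)$. Phase $i\ge0$ consists of the rows with $2^{i-1}<F_t\le2^i$, so its mass is at most $2^i$. Each nonempty phase has its own cascade with budget $G=2^{i+3}$, which receives the rows of the phase through $\Sample_{u_0}$. All cascades are kept, and Proposition~\ref{prop:cascade}(c) gives the space bound.

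For a time $t$ in phase $i$, query the cascades of phases $i-r,\dots,i$ with the interval $(0,t]$. This returns $O(\ell\log\ell)$ rows. The omitted earlier phases have total mass at most $2^{i-r-1}\le F_t/\ell$.

For each queried phase, apply Corollary~\ref{cor:sample} to all its rows so far, and to its rows up to time $t$. The first application shows that the cascade receives mass at most $G/2$, so Proposition~\ref{prop:cascade}(a) applies. The phase thus contributes error at most $7G/\ell$, except with probability $3e^{-\lambda}$. The queried budgets sum to at most $2^{i+4}\le32F_t$. The total error is at most $225F_t/\ell\le\eps F_t$, with failure probability at most $3(r+1)e^{-\lambda}\le\delta$.

By Proposition~\ref{prop:cascade}(b), the expected charge to a row $a$, beyond reading it, is $O(d\min\{\|a\|^2/u_0,\ell^\beta\})$. Over one phase, the ratios $\|a\|^2/u_0$ sum to $O(\lambda\ell^2)$. There are $O(\log(2\|A\|_F^2))$ phases, which gives the time bound.
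\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:amm}]
Run \CS{} with accuracy $\eps/2$ on the rows
\[
a_t=\frac1{\sqrt2}\Big(\sqrt{\|y_t\|/\|x_t\|}\;x_t,\ \ \sqrt{\|x_t\|/\|y_t\|}\;y_t\Big),
\]
forming $a_t$ only when the algorithm chooses to read it. We have $\|a_t\|^2=\|x_t\|\|y_t\|\in[1,R]$. The Cauchy--Schwarz inequality gives $\mu(A_W)\le\|X_W\|_F\|Y_W\|_F$. The upper right block of $\Gamma(A_W)$ is $X_W^\top Y_W/2$. Split the scaled answer $\sqrt2B$ by columns as $(B_x,B_y)$. The norm of a block is at most that of the whole matrix, so with probability at least $1-\delta$,
\[
\|X_W^\top Y_W-B_x^\top B_y\|\le2\|\Gamma(A_W)-\Gamma(B)\|\le\eps\|X_W\|_F\|Y_W\|_F .\qedhere
\]
\end{proof}

\end{document}
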